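# The Exact KV-Cache Price of Multi-Drafter Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-drafter speculative decoding (SD) chooses among $K$ drafters while it generates $B$ tokens. An idle drafter must process the tokens it missed before it can be used or evaluated again. We determine how much of this catch-up work adaptivity requires. For arbitrary target and draft models, our algorithm Race has stopping time regret $O(\sqrt{B\ln K}+\ln K)$, and it advances each cache only until that drafter has wasted about as many draft slots as the best one. We prove that this much work is necessary. On every stationary instance with a unique, imperfect best drafter, we also find the exact trade-off between work and worst-case regret. Finally, we solve the stationary bandit protocol of MetaSD when the output length is unknown. At price $\lambda$ per token, its optimal regret is $\lambda(K-1)B/(2\ln B\cdot\ln\ln B\cdot\ln\ln\ln B\cdots)$ to first order, compared with $O(\ln B)$ when the length is known.

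## 1 Introduction

SD reduces the latency of a large language model by letting a small drafter propose tokens that the target verifies in parallel (Leviathan et al., 2023; Chen et al., 2023). No drafter suits every query, so recent systems keep a pool and select from it during generation. MetaSD (Kim et al., 2026) and BanditSpec (Hou et al., 2025) treat the selection as a bandit problem. HedgeSpec (Liu et al., 2025) obtains full information by running every drafter on every verified token.

The goal is a decoder that matches the best drafter, tolerates non-stationarity, and spends no more compute than a single drafter. Kim et al. identify the obstacle: a switch requires recomputing the missing part of a KV cache, so its cost grows with the idle time. They bound this cost for stationary acceptance and known output length, and they discuss non-stationarity separately. To our knowledge, no lower bound was known for this cost.

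We show that the three goals cannot all be met, and we find the best compromise (Table 1).

**Table 1.** Guarantees under catch-up costs. The waste rate $\omega_i$ is the number of rounds per token that drafter $i$ needs beyond a perfect drafter, and $\Lambda(B)=\ln B\cdot\ln\ln B\cdots$.

| Requirement | Earlier work | This paper |
|---|---|---|
| Vanishing regret on arbitrary models | Work $(K-1)B$, surrogate objective | Stopping time regret $O(\sqrt{B\ln K}+\ln K)$, stationary work $B\sum_{i\ne\star}\omega_\star/\omega_i$ (optimal) |
| Worst-case regret $\varepsilon B$ | None | The same work times $(1-\varepsilon/\omega_\star)_+^2$ (optimal) |
| Stationary models, bandit protocol | Cost $O(\ln B)$ if $B$ is known | Cost $\lambda(K-1)B/(2\Lambda(B))$ if $B$ is unknown (optimal) |

The contributions are:

- **An algorithm without stationarity assumptions.** Race is lossless, is not told $B$, and covers black-box and white-box drafters. Its cache lengths meet an instance-wise lower bound (Theorems 1 and 2).
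- **The exact price of robustness.** We determine the whole frontier between worst-case regret and stationary work (Theorem 3).
- **The exact rate of the bandit protocol.** With unknown length, the optimal regret is nearly linear, and its leading constant does not depend on the gaps between drafters (Theorem 4).

## 2 Problem statement

### 2.1 Motivation

Under a fixed switching cost, a learner can recheck a poor arm cheaply by doing so rarely. Under catch-up costs, a single visit at position $t$ brings the total number of tokens that arm has processed to $t$. What matters is therefore how far each cache is advanced, rather than how often the learner switches.

### 2.2 Problem formulation

**Models.** An *instance* consists of a target $p$ and drafters $q_1,\dots,q_K$, with $K\ge2$. The maximum draft length is $N\ge1$, and $L=N+1$. A drafter's distribution $q_i(\cdot\mid h;s)$ may depend on the prefix $h$ and on the *anchor* $s$, the position at which its draft block began. Independent drafters ignore the anchor. White-box drafters such as Medusa (Cai et al., 2024) and EAGLE (Li et al., 2024) depend on it.

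**Protocol.** Let $l$ be the number of committed tokens and $c_i\le l$ the cache length of drafter $i$. All start at zero. A policy has two operations.

- A *replay* evaluates drafter $i$ at position $c_i+1\le l$ of the committed text and increments $c_i$. It costs one unit of work.
- A *round* uses a drafter with $c_i=l$ and an anchor $s\in[\max(0,l-N),l]$. Positions $l+1,\dots,s+N$ are drafted and verified by speculative sampling. The accepted tokens and one further token are committed, and $c_i$ moves to the new $l$. A *standard* round has $s=l$.

The policy may inspect every distribution computed so far. It has no other access to the models. The run is cut off at $B$ tokens. We write $\tau$ for its number of rounds. Its total work is
$$W=\sum_i c_i-B .$$

A policy is *horizon-free* if it is not told $B$. It is *live* if it replays only to bring a drafter fully up to date immediately before using it. MetaSD is live.

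**Definition 1 (Regret).** Let $\tau_i$ be the number of standard rounds that drafter $i$ needs alone. For a price $\lambda>0$, put
$$\mathrm{Reg}(B)=\mathbb E\tau-\min_i\mathbb E\tau_i,\qquad \mathrm{Reg}_\lambda(B)=\mathrm{Reg}(B)+\lambda\,\mathbb EW .$$

For live policies, $\lambda W$ is the switching cost of Kim et al. (2026, Appendix H.1), up to at most $L$ tokens per switch.

**Definition 2 (Stationary instance).** A *stationary* instance is a random instance in which the drafters ignore anchors and the tuples $(p(\cdot\mid h),q_1(\cdot\mid h),\dots,q_K(\cdot\mid h))$ are i.i.d. over prefixes $h$. Put
$$\alpha_i=1-\mathbb E\,d_{TV}(p,q_i),\qquad \mu_i=\sum_{j=0}^N\alpha_i^j,\qquad \omega_i=\frac1{\mu_i}-\frac1L .$$
The instance is *regular* if $\alpha_i$ has a unique maximizer $\star$ and $\alpha_\star<1$.

This realizes the i.i.d. alignment assumption of Kim et al. On a regular instance, $0<\omega_\star<\omega_i$ for $i\ne\star$.

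### 2.3 Alignment feedback by replay

We condition on the output text, as Zhao and Cai (2026) do for offline evaluation.

**Lemma 1.** Draw the text $x\sim p$ and independent uniform variables $V_{i,t}\in[0,1]$. Every policy can be realized so that it outputs $x$, and a draft by $i$ with anchor $s$ that is tested at position $t$ is accepted exactly when
$$V_{i,t}\le q_i(x_t\mid x_{<t};s)\,/\,p(x_t\mid x_{<t}).$$

*Proof.* Upon rejection, draw the rejected token from the normalized $(q-p)_+$ and the rest of the draft from the drafter. Acceptance with output $a$ then has probability $\min(p(a),q(a))$. Rejection of $b$ with output $a$ has probability $(q-p)_+(b)\,(p-q)_+(a)/d_{TV}(p,q)$. This is the law of speculative sampling. Each $V_{i,t}$ is used at most once, when $c_i$ passes $t$. ∎

The data $(x,V)$ determine the *solo run* of every drafter, and we define $\tau_i$ on this space. A decoder that stores the scalars $p(x_t\mid x_{<t})$ can extend a solo run during replay by drawing $V_{i,t}$ itself.

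**Definition 3 (Waste).** A solo round of $\ell$ tokens wastes $1-\ell/L$. Let $w_i(t)$ be the total waste of the solo rounds of $i$ that end by position $t$, and let $w_{\min}(t)=\min_iw_i(t)$.

Waste is nondecreasing, has jumps smaller than one, and satisfies
$$\tau_i=\lceil B/L+w_i(B)\rceil .$$

To *resume* drafter $i$ means to run a round anchored at its last solo boundary. That round ends at its next solo boundary.

## 3 Method

### 3.1 Algorithm

Race follows a randomly perturbed leader. Since waste never decreases, an outdated cache gives a lower bound on a drafter's score. The cache is advanced only while this lower bound is the smallest in the pool.

Let $H=\sum_{j\le K}1/j$ and $\psi(y)=y+y^2/(4H)$ for $y\ge0$, and let $\varphi=\psi^{-1}$.

> **Algorithm 1: Race**
>
> 1. Draw independent $\xi_1,\dots,\xi_K\sim\mathrm{Exp}(1)$, and define keys $k_i(t)=\varphi(w_i(t))-\xi_i$.
> 2. Until generation stops:
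>    - Let $i=\arg\min_j k_j(c_j)$.
>    - If $c_i<l$, replay one token for $i$. Otherwise resume $i$ for one round.

### 3.2 Regret and work of Race

**Theorem 1 (Upper bound).** For every instance and every $B$, Race satisfies
$$\tau\le\min_j\tau_j+R\qquad\text{and}\qquad w_i(c_i)\le w_{\min}(B)+R\quad\text{for all }i,$$
where $R\ge0$ and $\mathbb E[R\mid x,V]\le9\sqrt{H\,w_{\min}(B)}+8H$.

The bound holds conditionally on the text, so $B$ may be the position of an end-of-sequence token. Its constants do not depend on $N$.

The second inequality says that each drafter is read only until it has wasted as much as the best drafter wastes on the whole output. The next result shows that this is necessary.

**Theorem 2 (Instance-wise lower bound).** Suppose a policy, which may know $B$, satisfies $\mathbb P(\tau>\min_j\tau_j+\delta B)\le\eta$ on every instance. Then on every instance, with probability at least $1-\eta K(2+1/\delta)$,
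$$w_i(c_i)\ \ge\ w_{\min}(B)-\Big(\min_j\tau_j-\tau\Big)-2\delta B-L-1\qquad\text{for all }i.$$

Thus a reliable no-regret policy can stop $\Omega(B)$ units of waste earlier than Race only on runs where it beats every drafter by $\Omega(B)$ rounds.

### 3.3 The price of robustness

Guarantees in expectation leave more room for randomization, and a user may accept some worst-case regret to save work. Call a policy *$\varepsilon$-robust* if $\mathrm{Reg}(B)\le\varepsilon B+o(B)$ uniformly over all instances. Call it *consistent* if $\mathrm{Reg}(B)=o(B)$ on each regular instance. For a regular instance, define
$$P(\varepsilon)=\Big(1-\frac{\varepsilon}{\omega_\star}\Big)_+^2\ \sum_{i\ne\star}\frac{\omega_\star}{\omega_i}.$$

**Theorem 3 (Exact frontier).** Let $\varepsilon\ge0$.

(a) There is a horizon-free, consistent, $\varepsilon$-robust policy with $\limsup_B\mathbb EW/B\le P(\varepsilon)$ on every regular instance. For $\varepsilon=0$, Race is such a policy.

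(b) Every horizon-free, consistent, $\varepsilon$-robust policy has $\limsup_B\mathbb EW/B\ge P(\varepsilon)$ on every regular instance. A consistent, $\varepsilon$-robust policy that is told $B$ still has $\liminf_B\mathbb EW/B\ge P(\varepsilon)/2$.

The square comes from two savings. The optimal policy lets idle caches lag further behind, and with probability $\varepsilon/\omega_\star$ it almost entirely stops monitoring them.

**Corollary 1.** For any $\lambda>0$, no policy has $\mathrm{Reg}_\lambda(B)=o(B)$ uniformly. This holds even if $B$ is known and the instance is stationary except for one change in one drafter.

### 3.4 Live policies with unknown length

We now drop robustness and return to the protocol of MetaSD. The $O(\ln B)$ bound of Kim et al. uses an exploration phase whose length depends on $B$. We show that this dependence is essential.

Define $\Lambda(u)=1$ on $[1,e]$ and $\Lambda(u)=\ln u\cdot\Lambda(\ln u)$ for $u>e$. This is the product of all iterated logarithms of $u$ that exceed one.

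**Theorem 4 (Exact rate).** Fix $K$, $N$ and $\lambda>0$.

(a) There is a live horizon-free policy, using only acceptance counts, such that on every regular instance
$$\mathrm{Reg}_\lambda(B)\le(1+o(1))\,\frac{\lambda(K-1)}2\cdot\frac B{\Lambda(B)} .$$

(b) Suppose that on each regular instance a live horizon-free policy has $\mathrm{Reg}_\lambda(B)=O(B/\ln^\gamma B)$ for some $\gamma>0$. Then on every regular instance
$$\limsup_{B\to\infty}\ \mathrm{Reg}_\lambda(B)\,\frac{\Lambda(B)}B\ \ge\ \frac{\lambda(K-1)}2 .$$

A policy that fails the hypothesis of (b) has an infinite limit superior on some regular instance. The lower bound allows full logit feedback, so no reward design avoids it. Replaying old text does avoid it.

**Proposition 1.** There is a horizon-free policy with $\mathrm{Reg}_\lambda(B)=O(\ln^2B)$ on every regular instance.

## 4 Discussion

**Size of the price.** For illustration, treat the block efficiencies in Table 2 of Kim et al. as stationary, with $K=N=5$. The waste rates are $0.296$, $0.502$, $0.545$, $0.563$ and $0.487$. Full information costs 4 replays per token. The optimum for vanishing regret is $P(0)\approx2.27$, and $P(\omega_\star/2)\approx0.57$.

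**Competing with switching schedules.** Suppose robustness is required against schedules that may change drafter once. In the proof of Theorem 3(b), the comparator can then use $\star$ before the change, which replaces $\omega_i$ by $\omega_\star$. The lower bound becomes $(K-1)(1-\varepsilon/\omega_\star)_+^2$. At $\varepsilon=0$, a horizon-free policy must pay for every cache in full.

**Other stateful arms.** The lower bounds rest on one property: an arm must process the whole past before its present quality is visible. Online selection among models that must first be trained on the data they missed has the same property.

## Limitations

We analyze one chain of draft tokens from one drafter per round. Trees and mixtures are not covered. All replayed tokens have the same price, so we do not model batching or the difference between computing logits and computing only the cache. Kim et al. report that this price is small for one-layer drafters.

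Theorems 3 and 4 are asymptotic. If a bound $B_{\max}$ on the length is known, explore-then-commit gives stationary regret $O(\ln B_{\max})$, and Theorem 4 does not apply. Theorem 3(b) applies to live policies, but we do not determine their exact price of robustness. We report no experiments.

## A Related work

**Drafter selection.** Kim et al. (2026) and Hou et al. (2025) prove logarithmic stopping time regret under stationarity. The adversarial result of Hou et al. assumes that accepted lengths are fixed in advance for each round index. Liu et al. (2025) introduced the evaluation of idle drafters on verified text. Their guarantees concern acceptance statistics averaged over positions. WhiFlash (Kwon et al., 2026) defers catch-up until a switch, which makes it live in our terminology.

**Bandits with switching costs.** A fixed switching cost leaves the leading stochastic regret unchanged (Agrawal et al., 1988). It raises adversarial regret to about $T^{2/3}$ (Dekel et al., 2014; Gan, 2026). Under catch-up costs, the corresponding rates are $B/\Lambda(B)$ and $B$.

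**Techniques.** We use the following ideas from earlier work.

- The perturbed leader and its stability argument are due to Kalai and Vempala (2005).
- Lazy evaluation from outdated bounds appears in Minoux (1978) and Kleinberg et al. (2017).
- Theorem 2 is a certificate argument in the tradition of Dechter and Pearl (1985) and Fagin et al. (2003).
- Trade-offs between consistency and robustness are standard for algorithms with predictions (Purohit et al., 2018).
- Theorem 4 combines a change of measure (Lai and Robbins, 1985) with a randomly shifted schedule (Kao et al., 1996). The product $\Lambda$ is familiar from unbounded search and integer coding (Bentley and Yao, 1976; Rissanen, 1983).

## B Proofs

Write $g_i(t)=t/L+w_i(t)$ and $g_{\min}=\min_ig_i$. The function $g_i$ is strictly increasing and equals $m$ at the $m$-th solo boundary. Also $g_{\min}(B)\le\min_i\tau_i$.

### B.1 Basic lemmas

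**Lemma 2.** If every round starting in $[a,b]$ resumes drafter $i$, then there are at most $g_i(b)-g_i(a)+2$ such rounds.

*Proof.* All but the first start at solo boundaries in $(a,b]$. These correspond to distinct integers in $(g_i(a),g_i(b)]$. ∎

**Lemma 3.** Consider a regular instance, and let $n_i$ count the rounds that use $i$.

(a) Given the past, a round using $i$ has mean length at most $\mu_i$, with equality for a standard round.

(b) Every policy has $\mathrm{Reg}(B)\ge\big(\sum_i(\mu_\star-\mu_i)\mathbb En_i-N\big)/\mu_\star\ge-N$. A policy using only standard rounds has $\mathrm{Reg}(B)\le N+\sum_{i\ne\star}\mathbb En_i$.

(c) We have $\mathbb Ew_i(t)\le\omega_it+N$ and $\mathbb P(|w_i(t)-\omega_it|\ge z+2)\le2e^{-2z^2/(tL^2)}$. In particular, $w_i(t)=\omega_it+O(t^{2/3})$ almost surely.

*Proof.* A correction token differs from the rejected token, and a bonus token extends the whole draft. Hence no model has been evaluated on the committed prefix or on any extension of it. The tuples met in the next round are therefore fresh, and each tested token is accepted with conditional probability $\alpha_i$. This gives (a).

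The uncut round lengths sum to a number in $[B,B+N]$. By optional stopping, $\sum_i\mu_i\mathbb En_i\ge B$, and for standard rounds this sum is at most $B+N$. In particular $B/\mu_i\le\mathbb E\tau_i\le(B+N)/\mu_i$. These inequalities give (b) and the first claim of (c).

Solo round lengths are i.i.d. in $[1,L]$, and $w_i(t)-\omega_it=g_i(t)-t/\mu_i$. The tail bound is Hoeffding's inequality for the sums of the first $\lceil t/\mu_i+z\rceil$ and $\lfloor t/\mu_i-z\rfloor$ lengths. The last claim follows by Borel–Cantelli. ∎

**Lemma 4 (Hidden improvement).** Given an instance, a drafter $i$ and a position $s$, modify the instance by setting $q_i=p$ on all prefixes of length at least $s+L$. The runs of any policy on the two instances can be coupled to agree until $c_i$ first exceeds $s$. In the modified instance, drafter $i$ alone needs at most $B/L+w_i(s)+L+1$ rounds.

*Proof.* Use the same randomness in both runs. An operation begun with $c_i\le s$ evaluates $q_i$ only on unmodified prefixes. In the modified solo run, no token after position $s+L$ is rejected, so the total waste is at most $w_i(s)+L$. ∎

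### B.2 Proof of Theorem 1

Condition on $(x,V)$. Let
$$J(t)=\arg\min_ik_i(t),\qquad\theta(t)=\min_ik_i(t),\qquad M=\max_i\xi_i .$$
Ties have probability zero. Keys are nondecreasing in $t$, so a round starting at $l$ uses $J(l)$, whatever the state of the other caches. Moreover, $\theta$ is nondecreasing, $\theta(0)=-M$, and
$$\varphi(w_{\min}(t))-M\le\theta(t)\le\varphi(w_{\min}(t)).$$
Write $w=w_{\min}(B)$. The function $\varphi$ is 1-Lipschitz, and $\varphi(w)\le2\sqrt{Hw}$.

**Leader changes.** Let $S$ count the positions $t<B$ with $J(t+1)\ne J(t)$. Let $\Delta=k_i(t+1)-k_i(t)\in[0,1]$, which does not depend on $\xi$.

Given the other perturbations, the event $J(t)=i$ has the form $\xi_i>z$. If $\xi_i>z+\Delta$, then also $J(t+1)=i$. Since $\mathbb P(\xi_i>z+\Delta)\ge e^{-\Delta}\mathbb P(\xi_i>z)$ and $e^\Delta-1\le2\Delta$,
$$\mathbb P\big(J(t)=i\ne J(t+1)\big)\le2\Delta\,\mathbb P\big(J(t)=J(t+1)=i\big).$$
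On the event on the right, $\Delta=\theta(t+1)-\theta(t)$. Summing over $i$ and $t$, and using $\mathbb EM=H$, gives
$$\mathbb ES\le2\,\mathbb E[\theta(B)-\theta(0)]\le4\sqrt{Hw}+2H .$$

**Waste of the leader.** Put $\Psi(t)=\psi(\theta(t)+M)$ and
$$X=\psi(\varphi(w)+M)-w=M+\frac{2\varphi(w)M+M^2}{4H}.$$
Since $\mathbb EM^2=H^2+\sum_{j\le K}j^{-2}\le2H^2$, we have $\mathbb EX\le\sqrt{Hw}+3H/2$. By convexity of $\psi$,
$$w_{\min}(t)\le\Psi(t)\le w_{\min}(t)+X\qquad(t\le B).$$
If $J(a)=J(b)=i$ with $a\le b$, convexity also gives
$$w_i(b)-w_i(a)=\psi(\theta(b)+\xi_i)-\psi(\theta(a)+\xi_i)\le\Psi(b)-\Psi(a).$$

**Rounds.** Set $R=X+2S+2$, so that $\mathbb ER\le9\sqrt{Hw}+8H$. Split any $[a,b]\subseteq[0,B]$ into at most $S+1$ intervals on which $J$ is constant, and apply Lemma 2 to each. Since $\Psi$ is nondecreasing,
$$\#\{\text{rounds starting in }[a,b]\}\le g_{\min}(b)-g_{\min}(a)+R.\tag{1}$$
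This requires only that the rounds starting in $[a,b]$ are chosen by Race. Taking $[a,b]=[0,B]$ proves the first claim.

**Caches.** If $c_i>0$, consider the last operation on drafter $i$, begun with cache length $c$. Its key was the smallest, so $k_i(c)\le\theta(B)$ and $w_i(c)\le\Psi(B)$. The operation crosses at most one solo boundary. Hence
$$w_i(c_i)\le w+X+1\le w+R.\tag{2}$$
∎

### B.3 Proof of Theorem 2

Apply the hypothesis to the modified instance of Lemma 4. For each $i$ and $s$, this gives, on the original instance,
$$\mathbb P\big(c_i\le s\ \text{ and }\ \tau>B/L+w_i(s)+L+1+\delta B\big)\le\eta .$$
Take a union bound over $i$ and over the multiples $s$ of $\lceil\delta B\rceil$, from $0$ up to the first one that is at least $B$. There are at most $2+1/\delta$ such multiples.

For the smallest of them with $s\ge c_i$, we have $w_i(s)\le w_i(c_i)+\delta B$. Outside the exceptional event, therefore,
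$$w_i(c_i)\ge\tau-B/L-2\delta B-L-1 .$$
Finally use $B/L\le\min_j\tau_j-w_{\min}(B)$. ∎

### B.4 Proof of Theorem 3(b) and Corollary 1

Fix a regular instance and a run to horizon $b$. For $B\le b$, let $c_i(B)$ and $W(B)$ refer to this run cut off at $B$. Fix $i\ne\star$. Let $T_s$ be the committed length at the moment $c_i$ first exceeds $s$, with $T_s=\infty$ if this never happens.

**Bounding the delay.** By Lemma 3(a) and optional stopping, reaching $\min(T_s,b)$ takes at least $\mathbb E\min(T_s,b)/\mu_\star$ rounds in expectation. The run on the modified instance of Lemma 4 contains the same rounds. It then needs at least $(b-\min(T_s,b))/L$ more. Its expected number of rounds is therefore at least
$$b/L+\omega_\star\,\mathbb E\min(T_s,b).$$

On that instance, drafter $i$ alone needs at most $b/L+\omega_is+2L$ rounds in expectation, by Lemmas 3(c) and 4. Robustness passes to random instances by averaging. Hence
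$$\omega_\star\,\mathbb E\min(T_s,b)\le\omega_is+\varepsilon b+r(b),\tag{3}$$
where $r(b)=o(b)$ does not depend on $s$.

**Summing over positions.** If $T_s<B$, then $c_i(B)>s$. So (3) gives
$$\sum_{B\le b}\mathbb Ec_i(B)\ \ge\ \sum_{s\ge0}\mathbb E(b-T_s)_+\ \ge\ \sum_{s\ge0}\frac{\big((\omega_\star-\varepsilon)b-r(b)-\omega_is\big)_+}{\omega_\star}\ \ge\ \frac{\big((\omega_\star-\varepsilon)b-r(b)\big)_+^2}{2\omega_\star\omega_i}.$$

For every $B\le b$ we have $B-c_\star(B)\le L\sum_{i\ne\star}n_i$, where the $n_i$ are counted at horizon $b$. By consistency and Lemma 3(b), the right side has mean $o(b)$. Since $W(B)=\sum_{i\ne\star}c_i(B)-(B-c_\star(B))$,
$$\sum_{B\le b}\mathbb EW(B)\ge\big(P(\varepsilon)-o(1)\big)\frac{b^2}2 .$$

For a horizon-free policy, the cut run is the run with horizon $B$, which proves the first claim. For any policy $W(B)\le W(b)$, which proves the second.

**Corollary 1.** The argument used only a regular instance and its modifications from Lemma 4. If $\mathrm{Reg}_\lambda(B)=o(B)$ uniformly on these, it applies with $\varepsilon=0$. On the regular instance it then yields $\mathrm{Reg}_\lambda(B)\ge\lambda(P(0)/2-o(1))B-N$, a contradiction. ∎

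### B.5 Proof of Theorem 3(a) and Proposition 1

The drafter of the last round has cache length $B$. Hence $W$ is the sum of the $K-1$ smallest caches, and $W\le\sum_{i\ne\star}c_i$.

**The case $\varepsilon=0$.** Race is $0$-robust, and hence consistent, by Theorem 1. In (2) we have $X=O(\sqrt B)$ almost surely. Lemma 3(c) then gives $\limsup c_i/B\le\omega_\star/\omega_i$ almost surely. Since $c_i\le B$, the bound passes to expectations.

**The favorite.** Let $f(t)=\arg\min_iw_i(\lfloor\ln^2t\rfloor)$, with ties broken by index. On a regular instance, Lemma 3(c) gives $\mathbb P(f(t)\ne\star)\le Ce^{-c\ln^2t}$. So the last position $Y$ with $f(Y)\ne\star$ has finite mean.

Consider the policy that replays every drafter up to $\lfloor\ln^2l\rfloor$ and always resumes $f(l)$. It has $\tau\le Y+g_\star(B)+3$ by Lemma 2, and $W\le(K-1)(Y+L+\ln^2B)$. This proves Proposition 1.

**The policy for $\varepsilon>0$.** Draw $U$ uniformly from $[0,1]$, once. Call a position $t$ *suspect* if $t\le2$ or if, with $f=f(t)$, one of the following holds:

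1. $f(t)\ne f(t-1)$;
2. $w_f(t)/t>w_f(u)/u+1/\ln t$ for some integer $u\in[\sqrt t,t]$;
3. $Uw_f(t)>\varepsilon t$ and $w_f(t)-w_{\min}(t)>\varepsilon t$.

At position $l$, resume $f(l)$ if no position in $[\sqrt l,l]$ is suspect. Otherwise, and at $l=0$, let Race choose the round.

To test position $t$, replay all drafters up to $\lfloor\ln^2t\rfloor$ and the favorite up to $t$. Only if $Uw_f(t)>\varepsilon t$, also replay each $i$ until $c_i\ge t$ or $w_i(c_i)\ge w_f(t)-\varepsilon t$. This decides condition 3.

**Work and consistency.** On a regular instance, Lemma 3(c) shows that almost surely only finitely many positions are suspect. From some point on, the policy therefore resumes only $\star$. Lemma 2 and bounded convergence give consistency.

If $U\omega_\star<\varepsilon$, the replays for condition 3 eventually cease, so $c_i=o(B)$ for $i\ne\star$. If $U\omega_\star>\varepsilon$, then $\limsup c_i/B\le(\omega_\star-\varepsilon)/\omega_i$. The second case has probability $(1-\varepsilon/\omega_\star)_+$. Hence $\limsup\mathbb EW/B\le P(\varepsilon)$.

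**Robustness.** Fix any instance and condition on $(x,V)$. Let $B\ge9$, and put
$$y=\lceil\sqrt B\rceil,\qquad f=f(y),\qquad D(t)=w_f(t)-w_{\min}(t).$$
Let $t_1$ be the first suspect position in $[y,B)$, or $B$ if there is none.

Race is used throughout $[t_1,B)$, because $\sqrt l\le t_1\le l$ there. Within $[y,t_1)$ the favorite is always $f$, and it is used exactly when $\sqrt l$ exceeds the last suspect position below $y$. So it is used on a possibly empty interval $[t_0,t_1)$.

Apply Lemma 2 on this interval and (1) on both sides of it. This gives
$$\tau\le g_{\min}(B)+Z+2R+y+2,$$
where $Z=D(t_1-1)$ if $t_1>y$, and $Z=0$ otherwise. It remains to bound $\mathbb EZ$.

Let $t_2\ge t_1$ be the first position in $[y,B)$ that satisfies condition 1 or 2, or $B$ if there is none. Let $T$ be the first position in $[y,t_2)$ with $D(T)>\varepsilon T$. Neither depends on $U$. If $T$ does not exist, then $Z\le\varepsilon B$. Otherwise put $\kappa=\varepsilon T/w_f(T)<1$.

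- If $U>\kappa$, then $t_1=T$ and $Z\le\varepsilon T$.
- If $U\le\kappa$, then $t=t_1-1$ lies in $[T,t_2)$. Condition 2 fails at $t$ for $u=T$. Also $D(T)\le\varepsilon T+y$, by minimality of $T$ when $T>y$ and trivially when $T=y$. Therefore
$$Z\le D(T)+w_f(t)-w_f(T)\le\varepsilon T+y+\frac{w_f(T)}T(B-T)+\frac B{\ln B}.$$

The second case has probability $\kappa$, and $\kappa\,w_f(T)/T=\varepsilon$. Thus $\mathbb EZ\le\varepsilon B+y+B/\ln B$, and the policy is $\varepsilon$-robust. ∎

### B.6 Proof of Theorem 4

**The scale function.** Let $G(t)=\int_1^t\frac{du}{u\Lambda(u)}$. The recursion for $\Lambda$ gives
$$G(e^t)=G(t)+1,\qquad G(t)\le\ln t,\qquad G(y^4)-G(y)\le\frac{\ln4}{\ln\ln y}\quad(y\ge e^e).\tag{4}$$
By induction $\Lambda(u)\le u$, and so $\Lambda(B)\le\ln^2B$ for $B\ge e$.

Let $B'=B/\ln^3B$. The product $\Lambda(B)$ has at most $G(B)\le1+\ln\ln B$ factors exceeding one. Each is at most $\ln B/\ln B'$ times the corresponding factor of $\Lambda(B')$, because $\max(1,\ln a)/a$ is nonincreasing. Hence $\Lambda(B')/\Lambda(B)\to1$.

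**The policy for (a).** Let $\Gamma=G/2+\sqrt G$, and draw $U$ uniformly from $[0,1]$. The *audit times* are $a_m=\Gamma^{-1}(U+m)$ for $m\ge0$.

Audit $m$ begins with the first round that starts at or after $a_m$. It runs each drafter in turn for $\lceil\sqrt{a_m}\rceil$ standard rounds. The policy then keeps the drafter that accepted the most tokens until the next audit. An unfinished audit is dropped when the next one begins. Drafter 1 is used before the first audit.

**Work.** Let $a$ be the last audit time below $B$, or $0$ if there is none. The drafter does not change after position $a+L+KL\lceil\sqrt B\rceil$. Hence $W\le(K-1)a+O(\sqrt B)$.

The points $U+m$ have unit intensity, so
$$\mathbb Ea\le\int_1^Bu\,d\Gamma(u)\le B'\,\Gamma(B)+\int_{B'}^B\frac{1+G(u)^{-1/2}}{2\Lambda(u)}\,du=(1+o(1))\frac B{2\Lambda(B)}.$$

**Suboptimal rounds.** We claim that for large $u$, the last audit time not exceeding $u$ is at least $v^4$, where $v=\ln\ln u$.

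Put $\zeta=\ln4/\ln\ln v$. By (4), $G(u)-G(v^4)\ge2-\zeta$ and $G(u)\le4+\ln\ln\ln v$. Thus $\zeta\sqrt{G(u)}\to0$, and for large $u$,
$$\Gamma(u)-\Gamma(v^4)\ge\frac{2-\zeta}2\Big(1+\frac1{\sqrt{G(u)}}\Big)>1 .$$
So $[v^4,u]$ contains an audit time, which proves the claim.

By Hoeffding's inequality, audit $m$ selects a suboptimal drafter with probability at most $Ke^{-c\sqrt{a_m}}$, where $c>0$ depends on the instance. There are at most $\Gamma(B)+1=O(\ln B)$ audits. Applying the claim to positions $u\ge\sqrt B$ gives
$$\sum_{i\ne\star}\mathbb En_i\le\sqrt B+O(\ln B)\Big(K\lceil\sqrt B\rceil+KB\,e^{-c(\ln\ln\sqrt B)^2}\Big)=o\Big(\frac B{\ln^2B}\Big).$$
Together with Lemma 3(b), this proves (a).

**Every drafter is revisited.** For (b), fix a regular instance and a large integer $n$, and put $b=\lceil\exp(e^{n^2})\rceil$. Let $A_i$ be the event that no round using $i$ starts in $[n,b)$. We show that $\mathbb P(A_i)\to0$ as $n\to\infty$.

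Form another regular instance by replacing $q_i(\cdot\mid h)$ with $p(\cdot\mid h)$, independently at each prefix, with probability $\rho<1$. Choose $\rho$ so that $i$ becomes the unique best drafter. For $i=\star$, take $\rho=0$.

Since the policy is live, on $A_i$ it evaluates $q_i$ on at most $2Ln$ prefixes before reaching $b$. If none of these is replaced, the two runs agree. So in the new instance, $A_i$ has probability at least $(1-\rho)^{2Ln}\,\mathbb P(A_i)$. On that event at least $(b-n-N)/L$ rounds are suboptimal.

Applying Lemma 3(b) and the hypothesis to the new instance gives
$$\mathbb P(A_i)\le C(1-\rho)^{-2Ln}(\ln b)^{-\gamma}\le C(1-\rho)^{-2Ln}e^{-\gamma n^2}\longrightarrow0 .$$

**Revisits are expensive.** Suppose no $A_i$ occurs. Let $T_1<\dots<T_K<b$ be the positions at which the $K$ drafters first start a round at or after $n$.

Suppose $2\le m\le j$ and $T_j<B$. At horizon $B$, at least $j-m+2$ drafters have cache length at least $T_m$. These are the drafters first used at $T_m,\dots,T_j$, together with the one whose round ended at $T_m$.

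Since $W(B)$ is the sum of all caches but the largest,
$$W(B)\ge\sum_{m=2}^KT_m\,\mathbf 1\{T_m<B\}.$$
It follows that
$$\sum_{B=n+1}^{b^2}\frac{W(B)}{B(B-1)}\ge\sum_{m=2}^KT_m\Big(\frac1{T_m}-\frac1{b^2}\Big)\ge(K-1)\Big(1-\frac1b\Big).$$
Taking expectations and using $\mathrm{Reg}(B)\ge-N$ gives
$$\sum_{B=n+1}^{b^2}\frac{\mathrm{Reg}_\lambda(B)}{B(B-1)}\ge\lambda(K-1)-o(1).\tag{5}$$

Now suppose that $\mathrm{Reg}_\lambda(B)\le\beta B/\Lambda(B)$ for some $\beta>0$ and all large $B$. Then the left side of (5) is at most $\beta\,(G(b^2)-G(n-1))$. For large $n$ we have $\ln\ln(b^2)\le(n-1)^4$, so (4) gives
$$G(b^2)-G(n-1)\le2+o(1).$$
Hence $\beta\ge\lambda(K-1)/2$, which proves (b). ∎
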